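# Optimal PAC-Bayes Bounds for Sample-Dependent Priors via Rejection Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Awasthi, Kale, Karp and Mohri proved PAC-Bayes bounds for arbitrary sample-dependent priors. Their bounds use covering numbers of the priors obtained from the $m$-point subsamples of a sample of size $m+n$. We determine the optimal bounds of this kind, up to universal constants, for both the infinite-Rényi divergence and the $\ell_1$ distance. For infinite-Rényi covers, $n\le m$ and total complexity $B$, we obtain the rate $B/n+\sqrt{B/m}$. Their theorem gives $\sqrt{mB}/n$, and exchangeable priors give $\sqrt{B/n}$. For $\ell_1$ covers, we remove all dependence on the complexity of the hypothesis set. Both proofs replace symmetrization by rejection sampling. When $n=m$, we also find the optimal bound in terms of the $\ell_1$ covering numbers at all scales.

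## 1 Introduction

A PAC-Bayes bound controls the generalization gap of a distribution $Q$ over hypotheses through its relative entropy from a prior [McAllester, 1999, Catoni, 2007]. A prior $P_S$ fitted to the training sample $S$ can be much closer to $Q$ than a prior fixed in advance, but the bound must then account for the fitting.

The main theorem of Awasthi et al. [2020, Theorem 1, stated for general $n$ in their Appendix A.1] does this for arbitrary priors. Enlarge the $m$ training points by $n$ ghost points, and consider the priors produced by all $m$-point subsamples. Their bound depends on the number $N$ of balls of radius $\alpha$ needed to cover these priors.

The covering number grows with $n$, so a small $n$ is desirable. However, their bound is vacuous for $n\le\sqrt m$. Its $\ell_1$ version also contains the Rademacher complexity of the entire hypothesis set. We address both limitations.

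1. **A linear rate in the ghost sample size.** For infinite-Rényi covers, Catoni's bound at inverse temperature $\lambda\le m\log 2$ needs only $O(\lambda)$ ghost points (Theorem 1). Only enlargements of the observed sample enter the bound. With $B=\mathrm{KL}(Q\|P_S)+\alpha+\log(2N/\delta)$ and $n\le m$, the rates compare as follows.

   | Bound | Order of the gap | $n=\sqrt m$, $B=O(1)$ |
   |---|---|---|
   | Awasthi et al. [2020] | $\sqrt{mB}/n$ | $1$ |
   | Exchangeable priors | $\sqrt{B/n}$ | $m^{-1/4}$ |
   | Theorem 1 | $B/n+\sqrt{B/m}$ | $m^{-1/2}$ |

2. **$\ell_1$ bounds for unrestricted hypothesis sets.** The same linear rate holds for $\ell_1$ covers. The radius costs $\max\{\mathrm{KL}(Q\|P_S),1\}/\log(1/\alpha)$, and no Rademacher complexity appears (Theorem 2).

3. **Optimality.** We prove lower bounds that match in all parameters (Theorem 3). For $n=m$, we also give matching bounds when the $\ell_1$ covering numbers are known at every scale (Theorem 4).

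**Related Work.** The strongest earlier approach that we know uses priors that are symmetric functions of the enlarged sample $U$ [Audibert, 2004, Catoni, 2007, Bégin et al., 2014]. The uniform mixture $\Pi_U$ of an infinite-Rényi cover is such a prior, and it satisfies $\mathrm{KL}(Q\|\Pi_U)\le \mathrm{KL}(Q\|P_S)+\alpha+\log N$. This gives the second row of the table. Bounds based on conditional mutual information and conditional maximal leakage use the same symmetry [Steinke and Zakynthinou, 2020, Hellström and Durisi, 2020], as do their versions with a variable number of ghost points [Lu et al., 2026]. Appendix A.8 shows that a bound on $\mathrm{KL}(Q\|\Pi_U)$ alone cannot give our rate. A separate line of work assumes privacy or stability of the prior [Dziugaite and Roy, 2018, Rivasplata et al., 2020, Maurer, 2024, Lampert et al., 2026].

Several ingredients are borrowed. Rejection sampling is due to von Neumann [1951]. One of our lower bounds combines the exponential mechanism [McSherry and Talwar, 2007] with the exponential clocks used in random partitions [Miller et al., 2013]. The scale $\log(1/\delta)/n$ also arises in the propose-test-release method of Dwork and Lei [2009]. The proof of Theorem 4 uses information densities, as in Hellström and Durisi [2020], and exchangeable priors at several scales, as in Audibert and Bousquet [2007].

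## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal Z$, let $\mathcal H$ be a hypothesis set, and let $L(h,z)\in[0,1]$ be a loss. Like Awasthi et al., we write the arguments for discrete $\mathcal H$. All functions of samples are assumed measurable, which is automatic for countable $\mathcal Z$. For $S=(z_1,\dots,z_m)$, put
$$R(h)=\mathbb E_{z\sim\mathcal D}L(h,z),\qquad \widehat R_S(h)=\frac1m\sum_{i=1}^mL(h,z_i),\qquad g_S(h)=R(h)-\widehat R_S(h).$$
These extend to distributions $Q\in\Delta(\mathcal H)$ by averaging. The prior $P_S\in\Delta(\mathcal H)$ does not depend on the order of $S$. Probability statements refer to $S\sim\mathcal D^m$, and $\delta\in(0,1)$ throughout.

We write $\mathsf D_\infty(P\|P')=\sup_h\log(P(h)/P'(h))$ and $\log_+=\max\{\log,0\}$, and we set $\log(1/0)=\infty$. For $U\in\mathcal Z^{m+n}$ and an $m$-element set $I\subseteq[m+n]$, the subsample indexed by $I$ is $U_I$. We write $S\subset U$ if $S=U_I$ for some such $I$.

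We use three standard facts.

* *Change of measure:* $\mathbb E_Qf\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$ for $f$ bounded below.
* *Hoeffding's lemma:* $\log\mathbb Ee^{t(X-\mathbb EX)}\le t^2/8$ for $X\in[0,1]$ and $t\in\mathbb R$.
* *Binomial median:* if the mean of a binomial variable is an integer, it is also its median [Kaas and Buhrman, 1980]. By monotonicity in $a$, it follows that $\mathbb P[\mathrm{Bin}(m+n,a)\ge m]\ge1/2$ for all $a\ge m/(m+n)$.

## 3 General sample-dependent priors

We use the covering numbers of Awasthi et al., together with a local version.

**Definition 1.** *For $U\in\mathcal Z^{m+n}$ and a divergence $\rho$, let $\mathcal N(\alpha,U,\rho)$ be the least size of a set $C\subseteq\Delta(\mathcal H)$ such that every $S\subset U$ has $\rho(P_S,P)\le\alpha$ for some $P\in C$. With maxima over $U\in\mathcal Z^{m+n}$, define*
$$\mathcal N(\alpha,m,n,\rho)=\max_U\mathcal N(\alpha,U,\rho),\qquad \mathcal N_n(\alpha,S,\rho)=\max_{U\supset S}\mathcal N(\alpha,U,\rho),$$
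$$K_n(S)=\inf_{\alpha\ge0}\{\alpha+\log\mathcal N_n(\alpha,S,\mathsf D_\infty)\}.$$

The local covering number is at most the global one. Both are finite and nondecreasing in $n$.

**Theorem 1.** *Let $1\le n\le m$ and $0<\theta\le\log(1+n/m)$. With probability at least $1-\delta$, every $Q\in\Delta(\mathcal H)$ satisfies*
$$-\log\big(1-(1-e^{-\theta})R(Q)\big)\le\theta\widehat R_S(Q)+\frac{\mathrm{KL}(Q\|P_S)+K_n(S)+\log(2/\delta)}m.\tag{1}$$
*Also, with probability at least $1-\delta$, every $Q$ satisfies*
$$g_S(Q)\le\frac Bn+\sqrt{\frac B{2m}},\tag{2}$$
*where $B=b+\log\frac{2b(b+1)}\delta$ and $b=\max\{1,\lceil\mathrm{KL}(Q\|P_S)+K_n(S)\rceil\}$.*

Inequality (1) is the fixed-prior bound of Catoni [2007] with $K_n(S)+\log2$ added to the relative entropy. In (2), the second term has the constant of Hoeffding's inequality, and the coefficient of the first term cannot be lowered (Appendix A.8).

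**Theorem 2.** *Let $1\le n\le m$, $\alpha\ge0$ and $\lambda>0$. With probability at least $1-\delta$, every $Q$ satisfies*
$$g_S(Q)\le\frac{\mathrm{KL}(Q\|P_S)}\lambda+\frac\lambda{8m}+8\alpha e^{2\lambda}+\frac2n\log\frac{2\mathcal N_n(\alpha,S,\ell_1)}\delta+\frac n{2m}.\tag{3}$$
*Suppose further that $\alpha<1$ and $\mathcal N(\alpha,m,n,\ell_1)\le N$. Fix $D\ge1$ and put $A=\log(2N/\delta)$. With probability at least $1-\delta$, every $Q$ with $\mathrm{KL}(Q\|P_S)\le D$ satisfies*
$$g_S(Q)\le\frac{10D}{\log(1/\alpha)}+\sqrt{\frac D{2m}}+\frac{2A}n+3\sqrt{\frac Am}.\tag{4}$$

Replacing $\delta$ by $\delta/(D(D+1))$ makes (4) hold for all integers $D\ge1$ at once. For comparison, the $\ell_1$ bound of Awasthi et al. at $n=m$ contains $\sqrt D\,\mathfrak R_{2m}(\mathcal H)$, where $D\ge2$ and $\mathfrak R$ denotes Rademacher complexity. Up to a constant, that bound is never smaller than the uniform convergence bound for $\mathcal H$. Inequality (4) remains informative when uniform convergence fails.

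To state optimality, let $\Gamma_\rho$ be the infimum of all $\epsilon$ such that
$$\mathbb P\Big[\sup_{Q:\,\mathrm{KL}(Q\|P_S)\le D}g_S(Q)>\epsilon\Big]\le\delta$$
for every learning problem and every family of priors with $\mathcal N(\alpha,m,n,\rho)\le N$. The symbol $\asymp$ denotes equality up to universal constant factors.

**Theorem 3.** *Let $m,n\ge1$ and $N\ge2$ be integers. Let $D\ge1$, $\delta\le1/16$ and $A=\log(2N/\delta)$. Then*
$$\Gamma_{\mathsf D_\infty}\asymp\min\Big\{1,\ \sqrt{\frac{D+\alpha+A}m}+\frac{\alpha+A}n+\frac D{n+\log_+(1/\alpha)}\Big\}\qquad(\alpha\ge0),$$
$$\Gamma_{\ell_1}\asymp\min\Big\{1,\ \sqrt{\frac{D+A}m}+\frac An+\frac D{\log(1/\alpha)}\Big\}\qquad(0\le\alpha<1).$$
*The lower bounds hold for finite classification problems with the zero-one loss.*

Theorem 3 concerns a cover at one scale. Covers at all scales carry more information, and for $n=m$ the next result uses it optimally.

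**Theorem 4.** *Let $K:[1,\infty)\to[0,\infty)$ be nondecreasing, and define*
$$\Phi(D)=\sup_{t\ge D}\ \frac Dt\min\Big\{1,\sqrt{\frac{K(t)}m}\Big\}.$$
*Suppose that $\log\mathcal N(e^{-t},m,m,\ell_1)\le K(t)$ for all $t\ge1$. With probability at least $1-\delta$, every $Q$ satisfies*
$$g_S(Q)\le12\,\Phi(D)+2\sqrt{\frac{11D+\log(3/\delta)}m},\qquad D=\max\{\mathrm{KL}(Q\|P_S),1\}.\tag{5}$$
*Conversely, fix $K$, $m$, $D\ge1$ and $\delta\le1/16$, and let $\epsilon$ be the right side of (5). There are a learning problem and priors satisfying the covering assumption for which, with probability greater than $\delta$, some $Q$ has $\mathrm{KL}(Q\|P_S)\le D$ and $g_S(Q)\ge c\min\{1,\epsilon\}$. Here $c>0$ is universal.*

For example, the parametric growth $K(t)=dt$, with $d\ge1$, gives the optimal rate $\sqrt{dD/m}$ at constant confidence. The best single scale in (4) gives $(dD/m)^{1/3}$.

We now describe the tool behind Theorems 1 and 2. Symmetrization uses the ghost points to estimate the risk, with an error of order $1/\sqrt n$. We use them instead as a budget of rejections. Discarding at most $n$ of $m+n$ points suffices to tilt the law of each remaining point by a relative amount of order $n/m$.

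A *filter of rate* $a>0$ is a sequence $\varphi$ of functions $\varphi_j:\mathcal Z^j\to[0,1]$, $j\in[m]$, such that
$$\mathbb E_{z\sim\mathcal D}\,\varphi_j(z_1,\dots,z_{j-1},z)=a\quad\text{for all }j,z_1,\dots,z_{j-1}.$$
The filter reads $U$ from left to right. Having accepted $z_1,\dots,z_{j-1}$, it accepts the next point $z$ with probability $\varphi_j(z_1,\dots,z_{j-1},z)$. It stops after $m$ acceptances, or fails if $U$ runs out first. For an $m$-element set $I$, let $\pi_\varphi(I\mid U)$ be the probability that the accepted positions are $I$. For every fixed $\varphi$ and $U$,
$$\sum_I\pi_\varphi(I\mid U)\le1.\tag{6}$$
Define $W_\varphi(S)=a^{-m}\prod_{j=1}^m\varphi_j(z_1,\dots,z_j)$.

**Lemma 1.** *For each $S\in\mathcal Z^m$, let $\varphi^S$ be a filter of rate at least $m/(m+n)$. Then, for every $f\ge0$,*
$$\mathbb E_S\big[f(S)W_{\varphi^S}(S)\big]\le2\,\mathbb E_{U\sim\mathcal D^{m+n}}\Big[\sum_If(U_I)\,\pi_{\varphi^{U_I}}(I\mid U)\Big].$$

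Theorem 1 uses one filter for each hypothesis. Theorem 2 uses one filter for each prior, through the next two lemmas. For $F:\mathcal Z^m\to\mathbb R$, let $\|F\|=m\sup|F(S)-F(S')|$, where $S$ and $S'$ differ in one position.

**Lemma 2.** *Let $1\le n\le m$, and assign to each sample $S$ a function $F_S$ with $\|F_S\|\le1$. Suppose that each $U\in\mathcal Z^{m+n}$ has a finite set $C_U$ of functions of seminorm at most $1$ such that, whenever $S\subset U$,*
$$\min_{G\in C_U}\|F_S-G\|\le\eta\qquad\text{and}\qquad|C_U|\le N(S).$$
*Then, with probability at least $1-\delta$,*
$$F_S(S)-\mathbb E_{S'\sim\mathcal D^m}F_S(S')\le4\eta+\frac2n\log\frac{2N(S)}\delta+\frac n{2m}.$$

**Lemma 3.** *For $P\in\Delta(\mathcal H)$ and $\lambda>0$, let $\Psi_P(S)=\lambda^{-1}\log\mathbb E_{h\sim P}e^{\lambda g_S(h)}$. Then*
$$\mathbb E_S\Psi_P(S)\le\frac\lambda{8m},\qquad\|\Psi_P\|\le1,\qquad\|\Psi_P-\Psi_{P'}\|\le2e^{2\lambda}\|P-P'\|_1.$$

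All results of this section are proved in Appendix A.

## 4 Stable sample-dependent priors

The freedom to choose a small $n$ is useful when $K_n$ grows linearly in $n$.

**Definition 2.** *The priors have $\mathsf D_\infty$ sensitivity $\epsilon$ if $\mathsf D_\infty(P_S\|P_{S'})\le\epsilon$ whenever $S$ and $S'$ differ in one point. Priors defined on samples of all sizes have one-sided sensitivity $\epsilon$ if $\mathsf D_\infty(P_V\|P_{(V,z)})\le\epsilon$ for every sample $V$ and point $z$.*

**Corollary 1.** *Assume either condition of Definition 2, and fix $D\ge1$. With probability at least $1-\delta$, every $Q$ with $\mathrm{KL}(Q\|P_S)\le D$ satisfies*
$$g_S(Q)\le\frac32\epsilon+2\sqrt{\frac{D+\log(2/\delta)}m}.$$

*Proof.* Under the first condition, the prior of any one subsample covers $U$ at scale $\epsilon n$. Under the second, $P_U$ does. Hence $K_n(S)\le\epsilon n$.

Let $B_0=D+\log(2/\delta)$. We may assume $B_0\le m$. Take $n=\lceil\sqrt{mB_0}\rceil\le m$ and $\theta=\log(1+n/m)$, so that $2n/(3m)\le\theta\le n/m$. By Hoeffding's lemma, the left side of (1) is at least $\theta R(Q)-\theta^2/8$. Therefore
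$$g_S(Q)\le\frac{3(B_0+\epsilon n)}{2n}+\frac n{8m}\le\frac32\epsilon+\frac74\sqrt{\frac{B_0}m}.\qquad\square$$

**Choice of $n$.** The same cover with $n=m$ gives a term $\sqrt\epsilon$ in Corollary 1 of Awasthi et al. Their Theorems 4 and 5 refine this by a separate analysis involving $\mathfrak R_m(\mathcal H)$. Here the general covering theorem gives a term linear in $\epsilon$ directly. For $\mathsf D_\infty$ sensitivity this order is already known: it follows from the exponential moment bounds of Maurer [2024]; see also Rivasplata et al. [2020].

**One-sided sensitivity.** The second condition allows priors of infinite $\mathsf D_\infty$ sensitivity. For instance, retain each training point independently with probability $p<1$, run any order-invariant learner on the retained points, and let the prior be the law of its output. This family has one-sided sensitivity $\log(1/(1-p))$.

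## 5 Conclusion

We determined, up to constants, the best PAC-Bayes bound implied by an infinite-Rényi or $\ell_1$ cover of sample-dependent priors. A cover of size $N$ costs $(\log N)/n+\sqrt{(\log N)/m}$. With the worst-case covering number at $n=m$, the infinite-Rényi bound of Awasthi et al. already has the optimal order. Theorem 1 attains that order with the smaller, local covering number at $n\approx\sqrt{mB}$. Extending Theorem 4 to $n<m$ remains open.

## Broader Impact

This work is theoretical. Its guarantees assume independent, identically distributed data and a bounded loss, and they should not be used as certificates outside that setting.

## A Proofs of results in Section 3

### A.1 Proof of Theorem 1

For each $h$, consider the filter that accepts $z$ with probability $e^{-\theta L(h,z)}$, regardless of the past. Its rate is
$$a_h=\mathbb E_ze^{-\theta L(h,z)}\ge e^{-\theta}\ge\frac m{m+n}.$$
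Write $\pi_h$ and $W_h$ for the associated quantities, so that $\log W_h(S)=-\theta m\widehat R_S(h)-m\log a_h$.

Let $\Lambda(U)=\sum_h\max_IP_{U_I}(h)$. If $C$ is a $\mathsf D_\infty$ cover of $U$ at scale $\alpha$, then $\max_IP_{U_I}(h)\le e^\alpha\sum_{P\in C}P(h)$, so $\Lambda(U)\le e^\alpha|C|$. Consequently $\Lambda(U)\le e^{K_n(U_I)}$ for every $I$.

Apply Lemma 1 for each $h$ with $f(S)=e^{-K_n(S)}P_S(h)$, and sum over $h$. Using (6),
$$\mathbb E_S\Big[e^{-K_n(S)}\,\mathbb E_{h\sim P_S}W_h(S)\Big]\le2\,\mathbb E_U\Big[\frac1{\Lambda(U)}\sum_h\max_IP_{U_I}(h)\sum_I\pi_h(I\mid U)\Big]\le2.$$
By Markov's inequality and change of measure, with probability at least $1-\delta$ every $Q$ satisfies
$$\mathbb E_{h\sim Q}\log W_h(S)\le\mathrm{KL}(Q\|P_S)+K_n(S)+\log(2/\delta).$$
Convexity of the exponential gives $a_h\le1-(1-e^{-\theta})R(h)$. Jensen's inequality for $-\log$ then yields (1).

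By Hoeffding's lemma for a Bernoulli variable of mean $R(Q)$, inequality (1) implies
$$g_S(Q)\le\frac{\mathrm{KL}(Q\|P_S)+K_n(S)+\log(2/\delta)}{m\theta}+\frac\theta8.$$
For each integer $b\ge1$, with $B$ as in the theorem, use this inequality with failure probability $\delta/(b(b+1))$ and
$$\theta=\min\{\sqrt{8B/m},\ \log(1+n/m)\}.$$
By a union bound, with probability at least $1-\delta$ every $Q$ satisfies $g_S(Q)\le B/(m\theta)+\theta/8$ for its own value of $b$.

If $\theta=\sqrt{8B/m}$, this bound equals $\sqrt{B/(2m)}$. Otherwise, the inequality $1/\log(1+x)\le1/x+1/2$ shows that it is at most
$$\frac Bn+\frac B{2m}+\sqrt{\frac B{8m}}.$$
For $B\le m/2$, the middle term is at most the last, which proves (2). For $B>m/2$, the right side of (2) exceeds $1$. $\square$

### A.2 Proof of Theorem 2

Apply Lemma 2 with $F_S=\Psi_{P_S}$. Let $C_U$ consist of the functions $\Psi_P$ for $P$ in a smallest $\ell_1$ cover of $U$ at scale $\alpha$. By Lemma 3, we may take $\eta=2\alpha e^{2\lambda}$ and $N(S)=\mathcal N_n(\alpha,S,\ell_1)$, and we have $\mathbb E_{S'}F_S(S')\le\lambda/(8m)$. Change of measure gives $g_S(Q)\le\mathrm{KL}(Q\|P_S)/\lambda+F_S(S)$ for every $Q$. This proves (3).

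For (4), take $\lambda=\min\{\sqrt{8mD},\frac14\log(1/\alpha)\}$. Since $\sqrt\alpha\log(1/\alpha)\le2/e$,
$$\frac D\lambda+\frac\lambda{8m}\le\frac{4D}{\log(1/\alpha)}+\sqrt{\frac D{2m}},\qquad8\alpha e^{2\lambda}\le8\sqrt\alpha\le\frac6{\log(1/\alpha)}.$$
Covering numbers are nondecreasing in $n$, so we can use (3) with $n'=\min\{n,\lceil2\sqrt{mA}\rceil\}$. Then
$$\frac{2A}{n'}\le\frac{2A}n+\sqrt{\frac Am},\qquad\frac{n'}{2m}\le\sqrt{\frac Am}+\frac1{2m}\le2\sqrt{\frac Am}.$$
Adding these estimates proves (4). $\square$

### A.3 Proof of Lemma 1

Write $U=(u_1,\dots,u_{m+n})$ and $I=\{i_1<\dots<i_m\}$, and set $i_0=0$. If $U_I=(z_1,\dots,z_m)$, then
$$\pi_\varphi(I\mid U)=\prod_{j=1}^m\Big[\varphi_j(z_1,\dots,z_j)\prod_{i_{j-1}<t<i_j}\big(1-\varphi_j(z_1,\dots,z_{j-1},u_t)\big)\Big].\tag{7}$$
Fix $I$ and condition on $U_I=S$. This fixes the filter $\varphi^S$ and its rate $a$. The entries outside $I$ remain independent with law $\mathcal D$. Each of the $i_m-m$ rejection factors in (7) involves a different one of these entries and has mean $1-a$. Hence
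$$\mathbb E\big[\pi_{\varphi^{U_I}}(I\mid U)\,\big|\,U_I=S\big]=W_{\varphi^S}(S)\,a^m(1-a)^{i_m-m}.$$
The factor $a^m(1-a)^{i_m-m}$ is the probability that the first $m$ successes in independent Bernoulli$(a)$ trials occur at the positions $I$. Its sum over $I$ is therefore $\mathbb P[\mathrm{Bin}(m+n,a)\ge m]\ge1/2$. Each $U_I$ has law $\mathcal D^m$, so multiplying by $f(S)$, summing over $I$ and integrating proves the lemma. $\square$

### A.4 Proof of Lemma 2

For a function $F$, define the scaled martingale differences under $\mathcal D^m$:
$$x_j^F(z_1,\dots,z_j)=m\big(\mathbb E[F\mid z_1,\dots,z_j]-\mathbb E[F\mid z_1,\dots,z_{j-1}]\big).$$
They are linear in $F$, have mean zero in $z_j$, satisfy $|x_j^F|\le\|F\|$, and sum to $m(F-\mathbb EF)$.

Let $\theta=n/(2m)\le1/2$. For $\|F\|\le1$, set
$$\varphi_j^F=\frac{1+\theta x_j^F}{1+2\theta},\qquad\text{so that}\qquad1-\varphi_j^F=\frac{\theta(2-x_j^F)}{1+2\theta}.$$
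This is a filter of rate $1/(1+2\theta)=m/(m+n)$. Write $\pi_F$ and $W_F$ for the associated quantities.

Suppose that also $\|G\|\le1$ and $\|F-G\|\le\eta$. Then $|x_j^F-x_j^G|\le\eta$, $1+\theta x_j^G\ge1/2$ and $2-x_j^G\ge1$. Thus, pointwise,
$$\varphi_j^F\le(1+2\theta\eta)\varphi_j^G,\qquad1-\varphi_j^F\le(1+\eta)(1-\varphi_j^G).$$
The product (7) has $m$ acceptance factors and at most $n$ rejection factors. Hence $\pi_F\le e^{2\theta\eta m+\eta n}\pi_G=e^{2\eta n}\pi_G$. By (6), for every $U$,
$$\sum_I\frac{\pi_{F_{U_I}}(I\mid U)}{N(U_I)}\le\frac{e^{2\eta n}}{|C_U|}\sum_{G\in C_U}\sum_I\pi_G(I\mid U)\le e^{2\eta n}.$$
Lemma 1 now gives $\mathbb E_S[W_{F_S}(S)/N(S)]\le2e^{2\eta n}$. By Markov's inequality, with probability at least $1-\delta$,
$$\log W_{F_S}(S)\le2\eta n+\log(2N(S)/\delta).$$
On the other hand, $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. So every $F$ with $\|F\|\le1$ satisfies
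$$\log W_F(S)=\sum_j\log(1+\theta x_j^F)\ge\frac n2\big(F(S)-\mathbb EF\big)-\frac{n^2}{4m}.$$
Combining the last two displays with $F=F_S$ proves the lemma. $\square$

### A.5 Proof of Lemma 3

Hoeffding's lemma gives $\mathbb E_Se^{\lambda g_S(h)}\le e^{\lambda^2/(8m)}$ for each $h$. The first claim follows by Jensen's inequality.

Let $S$ and $S'$ differ in one position, and put $g_t=(1-t)g_S+tg_{S'}$. Then $|g_t|\le1$ and $|g_{S'}-g_S|\le1/m$. Let $P_t$ be the distribution proportional to $Pe^{\lambda g_t}$, and define $P'_t$ in the same way. Differentiating in $t$ gives
$$\Psi_P(S')-\Psi_P(S)=\int_0^1\mathbb E_{h\sim P_t}[g_{S'}(h)-g_S(h)]\,dt.$$
Hence $\|\Psi_P\|\le1$ and $\|\Psi_P-\Psi_{P'}\|\le\sup_t\|P_t-P'_t\|_1$. With $u=Pe^{\lambda g_t}$ and $v=P'e^{\lambda g_t}$,
$$\|P_t-P'_t\|_1=\Big\|\frac u{\|u\|_1}-\frac v{\|v\|_1}\Big\|_1\le\frac{2\|u-v\|_1}{\|u\|_1}\le2e^{2\lambda}\|P-P'\|_1.\qquad\square$$

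### A.6 Proof of Theorem 3

**Upper bounds.** First let $n\le m$. The $\ell_1$ bound is (4). For $\mathsf D_\infty$, inequality (2) gives the claim when $\log_+(1/\alpha)\le2n$, since $B=O(D+\alpha+A)$.

Suppose instead that $\log(1/\alpha)>2n$. If $\mathsf D_\infty(P_S\|P)\le\alpha$, then
$$\|P_S-P\|_1=2\sum_h(P_S(h)-P(h))_+\le2(1-e^{-\alpha})\le2\alpha.$$
Thus (4) applies at scale $2\alpha<1$, and $\log(1/(2\alpha))\ge\frac14(n+\log(1/\alpha))$. This gives the claim.

For $n>m$, use the bounds for $n=m$. After truncation at $1$, their terms $(\alpha+A)/m$, $A/m$ and $D/m$ are absorbed by the square-root term.

**Lower bounds.** It suffices to attain each summand separately, truncated at $1$ and up to a constant. Every finite binary loss table is a zero-one classification problem in which all labels are zero. We always include the hypothesis $h_0$ with identically zero loss, so that $g_S(h_0)=0$. Let $P^0$ be the point mass at $h_0$.

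*Step 1: finite classes.* For $k\ge1$, let $\mathcal D$ be uniform on $\{0,1\}^k$, and let hypothesis $j\in[k]$ have loss equal to the $j$-th coordinate. We claim that, with probability greater than $\delta$,
$$\max_jg_S(j)\ge c\min\Big\{1,\sqrt{\frac{\log(k/\delta)}m}\Big\}.\tag{8}$$

The variable $X=2m\,g_S(1)$ is a sum of $m$ independent signs, so $\mathbb EX^2=m$ and $\mathbb EX^4\le3m^2$. The Paley–Zygmund inequality for $X^2$ and symmetry give
$$\mathbb P\Big[g_S(1)\ge\frac1{4\sqrt m}\Big]\ge\frac3{32}>\delta.\tag{9}$$

Next, put $\beta=\min\{1/2,\sqrt{\log(k/(6\delta))/(4m)}\}$, and let $E$ be the event $\widehat R_S(1)\le1/2-\beta+1/\sqrt m$. If the losses were Bernoulli$(1/2-\beta)$, Chebyshev's inequality would give $E$ probability at least $3/4$. The likelihood ratio of that law to the true law has second moment $(1+4\beta^2)^m$. By the Cauchy–Schwarz inequality,
$$\mathbb P[E]\ge\tfrac9{16}e^{-4m\beta^2}\ge3\delta/k.$$
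The $k$ hypotheses have independent losses. Thus $\max_jg_S(j)\ge\beta-1/\sqrt m$ with probability at least $1-e^{-3\delta}>\delta$. Now (8) follows from (9) and the inequalities
$$\max\Big\{\frac1{4\sqrt m},\ \beta-\frac1{\sqrt m}\Big\}\ge\frac\beta5,\qquad\log\frac k{6\delta}\ge\frac13\log\frac k\delta.$$

Let $Q$ be the point mass at the first maximizer in (8). The following choices give all the square-root terms.

* Take $k=N$ and $P_S=Q$. There are at most $N$ priors.
* Take $k=\lfloor e^D\rfloor$ and let $P_S$ be uniform on $[k]$. Then $\mathrm{KL}(Q\|P_S)\le D$.
* For $\mathsf D_\infty$, take $k=\lfloor e^\alpha\rfloor$ and $P_S=Q$. The uniform distribution on $[k]$ is a cover at scale $\alpha$.

*Step 2: the term $\alpha/n$.* For the rest of this proof, let $\mathcal D$ be uniform on $[q]$ with $q\ge4m^2$, let $\mathcal H=\{0,1\}^{[q]}$, and let $L(h,z)=h(z)$.

Given a sample $V$ of any size, mark each entry independently with probability $p$. Let $M_V$ be the law of the hypothesis with loss $0$ at the marked points and loss $1$ elsewhere. If $s$ entries of $S$ are marked, then $R(h)\ge1-s/q$ and $\widehat R_S(h)\le1-s/m$. For $S\subset U$, the $n$ other entries of $U$ are all unmarked with probability $(1-p)^n$. Therefore
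$$g_S(M_S)\ge p(1-m/q),\qquad M_S\le(1-p)^{-n}M_U.\tag{10}$$
Take $p=1-e^{-\alpha/n}$ and $Q=P_S=M_S$. Then $\{M_U\}$ is a $\mathsf D_\infty$ cover at scale $\alpha$, and the gap is at least $c\min\{1,\alpha/n\}$ for every $S$.

*Step 3: the terms linear in $D$.* Given any family $P'_S$ and $\gamma\in(0,1)$, put
$$P_S=(1-\gamma)P^0+\gamma P'_S,\qquad Q=(1-w)P^0+wP'_S,\qquad w=\min\Big\{1,\frac D{\log(1/\gamma)}\Big\}.\tag{11}$$
Then $g_S(Q)=w\,g_S(P'_S)$. Since $w\ge\gamma$, the data processing inequality gives
$$\mathrm{KL}(Q\|P_S)\le w\log\frac w\gamma+(1-w)\log\frac{1-w}{1-\gamma}\le w\log\frac1\gamma\le D.$$
Use $P'_S=M_S$ with $p=1/2$, so that $g_S(Q)\ge3w/8$. We may assume $\alpha>0$, since the terms in question vanish otherwise.

For $\mathsf D_\infty$, take $\gamma=2^{-n}\min\{\alpha,1\}$. By (10), $P_S\le P^0+\alpha M_U$. This measure has mass $1+\alpha\le e^\alpha$, so its normalization is a cover at scale $\alpha$. Moreover, $\log(1/\gamma)\le n+\log_+(1/\alpha)$, as required.

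For $\ell_1$, take $\gamma=\alpha/2$. Then $\{P^0\}$ is a cover at scale $\alpha$, and $w\ge\frac12\min\{1,D/\log(1/\alpha)\}$.

*Step 4: the term $A/n$.* We construct point-mass priors that take at most $N$ values on the subsamples of any $U$. Such a family is admissible for both divergences at every scale. Put
$$\tau=\min\Big\{1,\frac1n\log\frac{N-1}{4\delta}\Big\}\ge\frac13\min\Big\{1,\frac An\Big\},\qquad v_S(h)=e^{-\tau m\widehat R_S(h)}.$$
Let $G_S$ be the distribution proportional to $v_S$. Draw independent standard exponential variables $\xi_{r,h}$ for $r\in[N-1]$ and $h\in\mathcal H$. Say that $h$ *wins race $r$ on $S$* if
$$\frac{\xi_{r,h'}}{v_S(h')}>e^{\tau n}\frac{\xi_{r,h}}{v_S(h)}\qquad\text{for all }h'\ne h.$$

Suppose that distinct $h$ and $h'$ win the same race on $S\subset U$ and $S'\subset U$, respectively. Multiplying the two inequalities gives
$$\frac{v_S(h)}{v_{S'}(h)}\cdot\frac{v_{S'}(h')}{v_S(h')}>e^{2\tau n}.$$
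This is impossible, because the total losses of any hypothesis on $S$ and $S'$ differ by at most $n$. So each race has at most one winner across all subsamples of $U$.

For fixed $S$, the probability that $h$ wins a given race is
$$\frac{v_S(h)}{v_S(h)+e^{\tau n}\sum_{h'\ne h}v_S(h')}\ge e^{-\tau n}G_S(h).\tag{12}$$

The entries of $S$ are distinct with probability at least $1-m^2/(2q)\ge7/8$. Fix such an $S$. Under $G_S$ the values $h(z)$ are independent. Their mean is $1/2$ outside $S$, and $1/(1+e^\tau)\le1/2-\tau/5$ on $S$. Thus $g_S(h)$ has mean at least $(\tau/5)(1-m/q)\ge3\tau/20$. Its variance is at most
$$\frac14\Big[m\Big(\frac1m-\frac1q\Big)^2+\frac{q-m}{q^2}\Big]\le\frac1{4m}.$$
Call $h$ *good for $S$* if $g_S(h)\ge3\tau/20-1/\sqrt m$. By Chebyshev's inequality, the good hypotheses have $G_S$-mass at least $3/4$. By (12) and independence of the races, some race has a good winner with probability at least
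$$1-\exp\big(-\tfrac34(N-1)e^{-\tau n}\big)\ge1-e^{-3\delta}\ge2\delta.$$

By averaging, we can fix the variables $\xi$ so that a good winner exists with probability at least $7\delta/4$ over $S$. Let $P_S$ be the point mass at the good winner of the first race that has one, and let $P_S=P^0$ if there is none. Every $U$ yields at most $N$ priors. Taking $Q=P_S$ shows that $\Gamma_\rho\ge3\tau/20-1/\sqrt m$. By (9), also $\Gamma_\rho\ge1/(4\sqrt m)$. Together these give $\Gamma_\rho\ge3\tau/100$. $\square$

### A.7 Proof of Theorem 4

**Upper bound.** Let $T\sim\mathcal D^m$ be independent of $S$, and put $U=(S,T)$. For each integer $j\ge1$, choose a smallest $\ell_1$ cover $C_j$ of $U$ at scale $e^{-j}$, depending only on the multiset $U$. Define
$$\Pi_U=\sum_{j\ge1}\frac{2^{-j}}{|C_j|}\sum_{P\in C_j}P.$$
Let $J=J(S,T,h)$ be the least $j\ge1$ such that $P_S(h)\le e^{K(j)+2j}\Pi_U(h)$.

Choose $P\in C_j$ with $\|P_S-P\|_1\le e^{-j}$. If $P_S(h)\le2P(h)$, then $P_S(h)\le2^{j+1}e^{K(j)}\Pi_U(h)$, so $J\le j$. Hence
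$$P_S[J>j]\le P_S\{h:P_S(h)>2P(h)\}\le2\sum_h(P_S(h)-P(h))_+\le e^{-j}.$$
It follows that $\mathbb E_{P_S}e^{J/2}\le\sum_{j\ge1}e^{j/2-(j-1)}<e^{3/2}$. By change of measure, for all $S$, $T$ and $Q$,
$$\mathbb E_QJ\le2D+3\le5D.\tag{13}$$

Put $\Delta=\widehat R_T(h)-\widehat R_S(h)$ and $X=m\Delta^2/4$. Swapping corresponding entries of $S$ and $T$ independently with probability $1/2$ preserves their joint law and leaves $\Pi_U$ unchanged. Under these swaps, $\mathbb Ee^{t\Delta}\le e^{t^2/(2m)}$ for each $h$ and $t$. Averaging over a centered Gaussian $t$ of variance $m/2$ gives $\mathbb Ee^X\le\sqrt2$. Thus $\mathbb E_{S,T}\mathbb E_{\Pi_U}e^X\le\sqrt2$.

Let $Y=(X-K(J)-2J)_+$. By the definition of $J$, we have $P_S(h)e^Y\le P_S(h)+\Pi_U(h)e^X$. Therefore $\mathbb E_{S,T}\mathbb E_{P_S}e^Y<3$. With probability at least $1-\delta$ over $S$, Markov's inequality gives $\mathbb E_T\mathbb E_{P_S}e^Y\le3/\delta$. On this event, change of measure and Jensen's inequality give, for all $Q$,
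$$\mathbb E_T\mathbb E_QY\le D+\log(3/\delta).\tag{14}$$

Write $\kappa(t)=\min\{1,\sqrt{K(t)/m}\}$. Since $|\Delta|\le1$ and $X\le K(J)+2J+Y$,
$$\Delta\le2\kappa(J)+2\sqrt{(2J+Y)/m}.$$
The definition of $\Phi$ and monotonicity of $\kappa$ give $\kappa(J)\le\Phi(D)(1+J/D)$. Finally, $g_S(Q)=\mathbb E_T\mathbb E_Q\Delta$. Inequalities (13) and (14), with concavity of the square root, prove (5).

**Lower bound.** The fixed uniform prior in (8), with $k=\lfloor e^D\rfloor$, attains the second term of (5) up to a constant and truncation at $1$.

For the first term, choose $t\ge D$ with $(D/t)\kappa(t)\ge\Phi(D)/2$. Let $P'_S$ be the point mass at the first maximizer in (8), with $k=\lfloor e^{K(t)}\rfloor$. Apply (11) with $\gamma=e^{-t}/2$.

For $s\le t$, the set $\{P^0\}$ is a cover at scale $e^{-s}$. For $s>t$, there are at most $k\le e^{K(s)}$ priors in total. So the covering assumption holds. Since $w\ge D/(2t)$ and $\log(k/\delta)\ge K(t)$, inequality (8) shows that $g_S(Q)\ge c\,\Phi(D)$ with probability greater than $\delta$. $\square$

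### A.8 Two remarks on sharpness

**The coefficient of $B/n$.** Use the family of Step 2 in Appendix A.6, with $\delta$ fixed. Let $\alpha\to\infty$, $\alpha/n\to0$ and $m\ge n^2$. Then $B\le(1+o(1))\alpha$ and $\sqrt{B/m}=o(\alpha/n)$. By (10), the gap is at least $(1-o(1))\alpha/n$ for every sample. So the coefficient $1$ in (2) is optimal.

**Relative entropy covers do not suffice.** In the same learning problem, fix $\beta\le1/4$. Under $P_V$, let the values $h(z)$ be independent, with mean $1/2-\beta$ if $z$ occurs in $V$ and mean $1/2$ otherwise. For $S\subset U$, the laws $P_S$ and $P_U$ differ in at most $n$ coordinates. Hence
$$\mathrm{KL}(P_S\|P_U)\le-\tfrac n2\log(1-4\beta^2)\le4n\beta^2,\qquad g_S(P_S)\ge\beta(1-m/q)\ge\tfrac34\beta.$$
Thus, for $\alpha\le n/4$, a posterior within relative entropy $\alpha$ of an exchangeable prior can have gap $\frac38\sqrt{\alpha/n}$, however large $m$ is.
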